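# Multi-View Transfer Learning beyond the Source Support in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Importance weighting transfers a classifier only to the part of the target domain that the source domain covers. Agreement between views can in principle carry labels much further. The general guarantees of this kind, however, assume that a non-convex disagreement objective has been minimized, and for linear classifiers this is NP-hard.

This paper gives a polynomial-time improper method for data whose views are linearly separable with a margin. From labeled source data and unlabeled target data, it finds classifiers with arbitrarily small source error and arbitrarily small disagreement on the target. Its cost is polynomial in the inverse margin and in a bound $K$ on the joint density of two views relative to the product of their marginals. Consequently, if each target class is an expander and shares an inverse-polynomial amount of mass with the source, the whole target is learned to any accuracy in polynomial time. Neither conditional independence nor a bounded target-to-source density ratio is needed. We also show that statistical query algorithms must pay $K^{\Omega(1)}$.

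**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Multi-View Learning, Transfer Learning, Large Margin, Expansion, Boosting

## 1. INTRODUCTION

In transfer learning, labels come from a source domain and predictions are needed in a target domain. Often the source covers only a small part of the target. Labeled pages from a few universities, for example, miss most of the vocabulary used elsewhere. A single view cannot determine the labels on the uncovered part, but two views can. A page with familiar text reveals the label of its unfamiliar links, those links reveal the label of further text, and so on.

Zhang, He, Liu, Si and Lawrence [24] asked how much multiple views can improve transfer. They proposed an efficient method that combines a large margin source loss with a penalty on disagreement between views. Their error bound still requires a bounded target-to-source density ratio, so it does not reach beyond the source support. Guarantees that do reach beyond it rest on *expansion* of the graph formed by pairs of views [2, 7, 12, 23]. These need either a minimizer of a non-convex objective or a base learner that is never confidently wrong. No efficient procedure of either kind is known for halfspaces, and finding two halfspaces that fit the labeled data and agree on the unlabeled data is NP-hard (a result of Flaxman, see [1]).

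This paper shows that large margin data nevertheless admit an efficient solution. Our method, Multi-View Transfer by Graph Boosting (MVT-GB), learns a model of the graph of view pairs and classifies by a cut of that model. The key fact is structural: a bounded nonnegative model that passes a small family of linear tests, weighted by its own rows, cannot connect the two labels (see Theorem 3.6). Such a model can be found in polynomial time (see Theorems 3.1 and 3.2). We obtain three results.

1. **Consistency.** For any number of views with margin $\gamma$, source error plus target disagreement can be reduced to $\epsilon$ in polynomial time. The distributions are arbitrary. Disagreement is measured after capping the joint density of two views at $K$ times the product of their marginals (see Theorem 3.7).
2. **Transfer.** Suppose the target consists of subpopulations with expansion $\lambda$, each sharing mass $\omega$ with the source. Then target error $\epsilon$ is reached in time $\mathrm{poly}(K,1/\gamma,1/\lambda,1/\omega,1/\epsilon)$, with no target labels (see Theorem 3.8).
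3. **Necessity of $K$.** Statistical query algorithms need $K^{\Omega(1)}$ resources, even when the other parameters contribute only $\mathrm{polylog}\,K$ (see Theorem 4.1).

Section 2 reviews earlier work. Section 3 presents the problem, the method and its analysis. Section 4 proves the lower bound, and Section 5 concludes.

## 2. RELATED WORKS

### 2.1 Transfer Learning

Importance weighting needs the source to cover the target [8]. Discrepancy bounds [3] drop this requirement, but they contain an additive term that is large when the overlap is small. Under arbitrary covariate shift one may instead abstain on unfamiliar points. This leaves the uncovered region unlabeled, and it faces computational barriers for halfspaces [15, 17]. In contrast, we predict everywhere, and a small overlap affects only the cost.

### 2.2 Multi-View Learning

Blum and Mitchell [6] introduced co-training and its bipartite graph. When the views are independent given the label, halfspaces can be co-trained efficiently from one label [1]. Blum and Balcan [4] asked whether independence can be weakened. Blum and Mansour [5] did so for homogeneous halfspaces with a margin and centered data. Their weak dependence condition still requires all same-label pairs to be linked directly. Expansion, introduced by Balcan, Blum and Yang [2], allows labels to travel along long paths, but their algorithm needs a class that is learnable from positive data alone.

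Our method works under expansion for halfspaces with a margin, with no centering. Unlike [1, 5], it uses polynomially many labels. These may all come from a small corner of the target.

### 2.3 Multi-View Transfer Learning

In [24], consistency shrinks a Rademacher complexity inside an importance-weighted bound. Wei et al. [23] and Cai et al. [7] prove that consistency propagates labels under expansion. HaoChen et al. [12] prove a related statement for contrastive representations. These are the closest statistical results, and we take the use of subpopulations from [7]. They allow noise and general hypothesis classes and need no parameter $K$, but they analyze an optimizer that is assumed to be given. To our knowledge, Theorem 3.8 is the first polynomial-time guarantee of this type for general large margin halfspaces.

### 2.4 Boosting and Regularity

Building a bounded function that passes a family of tests is the method of weak regularity and dense model theorems [10, 20, 22]. Tests that depend on the current model appear in multicalibration [13]. Separating real pairs from shuffled pairs is standard in contrastive learning [21]. Our cell construction is a form of dependent random choice, as in Gowers's proof of the Balog–Szemerédi theorem [11]. Our generalization argument is sample compression [18]. The new ingredients are the choice of tests and the separation theorem that they imply.

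## 3. MULTI-VIEW TRANSFER BY GRAPH BOOSTING

### 3.1 Problem Statement and Notations

An example has $M\ge2$ views $x^{(1)},\dots,x^{(M)}$ and a label $y\in\{-1,1\}$. View $p$ lies in the unit ball of a separable Hilbert space $\mathcal H_p$. It is accessed only through inner products, so kernels are allowed. The learner receives $n$ labeled examples from a source distribution $S$ and $n$ unlabeled examples from a target distribution $T$.

Throughout, we make the **margin assumption**: there are unit vectors $w^{(p)}$ such that
$$y\langle w^{(p)},x^{(p)}\rangle\ge\gamma\quad\text{for all }p,\text{ almost surely under }S\text{ and under }T. \tag{1}$$

Superscripts on measures denote marginals on views, and $\mu\wedge\nu$ is the largest measure below both $\mu$ and $\nu$. For a chosen $K\ge1$, let
$$\bar T^{pq}=T^{pq}\wedge K\,(T^p\otimes T^q).$$
For classifiers $f=(f_1,\dots,f_M)$, one for each view, define
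$$R_S(f)=\sum_p \Pr_S[f_p(x^{(p)})\ne y],\qquad C_K(f)=\sum_{p<q}\bar T^{pq}\big(f_p(x^{(p)})\neq f_q(x^{(q)})\big),$$
and define $R_T$ like $R_S$. If the pointwise mutual information between views is at most $\log K$, then $\bar T^{pq}=T^{pq}$ and $C_K$ is the ordinary disagreement.

For the transfer guarantee we take $M=2$ and use the following condition.

**DEFINITION.** Let $\lambda,\omega\in(0,1]$. The pair $(S,T)$ is *$(K,\lambda,\omega)$-expanding* if $T$ is a finite sum of nonnegative measures $U_j$, called subpopulations, each of which has two properties.

- *Expansion.* For all measurable sets $E_1,E_2$, the $\bar T^{12}$-mass of the event that exactly one of $x^{(1)}\in E_1$ and $x^{(2)}\in E_2$ holds is at least
$$\lambda\min\{U_j^1(E_1)+U_j^2(E_2),\ U_j^1(E_1^c)+U_j^2(E_2^c)\}.$$
- *Overlap.* For some view $p$, the measure $S^p\wedge U_j^p$ has mass at least $\omega$.

The subpopulations may simply be the two classes. The learner does not know them.

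### 3.2 MVT-GB Framework

#### 3.2.1 The Sample Graph

We treat the label as one more view. Let $\mathcal H=\mathbb R\mathbf e\oplus\mathcal H_1\oplus\dots\oplus\mathcal H_M$, where $\|\mathbf e\|=1$. Each example gives one edge:

- a source example gives $(x^{(p)},y\mathbf e)$, for a uniformly random $p$;
- a target example gives $(x^{(p)},x^{(q)})$, for a uniformly random ordered pair $p\ne q$.

Let $V$ be the set of the $N=4n$ endpoints, kept distinct even when they coincide as points. Vertex $a$ has a point $x_a\in\mathcal H$, a possibly unknown label $y_a$, and a partner $a'$ with $y_{a'}=y_a$. Functions on $\mathcal H$ are restricted to $V$ through $a\mapsto x_a$.

All sums over $V$ are normalized. Thus $\langle F,F'\rangle=\mathbb E_aF(a)F'(a)$ and $\|F\|_1=\mathbb E_a|F(a)|$. A kernel $g$ acts by $(gF)(a)=\mathbb E_b\,g(a,b)F(b)$, and $g^k(a,b)$ is the kernel of its $k$-th power. A function inside a product of operators acts by multiplication. Inequalities between functions are pointwise.

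Put $\alpha=\gamma^2/(M+1)$. Let $v$ be the point of least norm in the convex hull of $\{y_ax_a:a\in V\}$, and let $h(a)=\langle v,x_a\rangle$. Testing $v$ against the unit vector $(\mathbf e+\sum_pw^{(p)})/\sqrt{M+1}$ gives $\|v\|^2\ge\alpha$. Minimality gives $y_ah(a)\ge\|v\|^2$. Hence
$$\alpha\le y_ah(a)\le1,\qquad \alpha^2\le h(a)h(a')\le1. \tag{2}$$
Let $P$ denote multiplication by $h$. The score $h$ is used only in the analysis.

#### 3.2.2 The Model Graph

The sample graph is a matching, so labels cannot travel in it. We fit a dense graph to it. Let $[t]$ denote $t$ clipped to $[0,1]$, and let $\rho>0$ be small. A symmetric function $D$ on pairs of points defines
$$g(x,x')=[D(x,x')],\qquad r(a)=[2-D(a,a')],\qquad (GF)(a)=\rho\,r(a)F(a').$$
Here $g$ is the model graph and $G$ is the reweighted sample graph. We decrease the convex objective
$$J(D)=\mathbb E_{a,b}\,\ell(D(a,b))+\rho\,\mathbb E_a\,\ell(2-D(a,a')),\qquad \ell(t)=\int_0^t[s]\,ds.$$
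This is a smoothed hinge loss for separating real pairs from shuffled pairs.

The following informal argument motivates the method. Suppose the model has many paths $\mathbf e,a,b,c,-\mathbf e$, and average $h(a)h(b)h(c)$ over them. If the first and third edges are replaced by real edges, the average becomes positive by (2). If the second and fourth are replaced, it becomes negative. So some replacement is detected by a linear test weighted by the neighboring model edges. Section 3.4.3 makes this argument rigorous for paths of any length, with no loss in the length.

### 3.3 Method

The parameters are
$$\epsilon_0=\frac{\epsilon}{3KM^2},\qquad \rho=\Big(\frac{\epsilon_0}{28}\Big)^2,\qquad \tau=\frac{\rho^4}{64},\qquad L=\lceil72\tau^{-6}\ln(8N^2)\rceil,$$
$$\beta_0=\frac{\rho^2}{4(L+3)^2},\qquad \beta=\beta_0^4,\qquad \eta=2^{-15}\alpha^{28}\beta^{12}.$$

**Anchors.** Given $g$ and vertices $z_1,\dots,z_L$, put $c(x,x')=\frac1L\sum_i g(x,z_i)g(z_i,x')$. These anchors are *accurate* if, for all $a,b\in V$,
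$$\Big|\frac1L\sum_jc(a,z_j)c(z_j,b)-g^4(a,b)\Big|\le\frac{\tau^3}2,\qquad \Big|\frac1L\sum_jc(a,z_j)-(g^21)(a)\Big|\le\frac{\tau^3}2. \tag{3}$$

**Cells.** Let $s_j(x)=1$ if $c(x,z_j)\ge\tau$, and $s_j(x)=-1$ otherwise. We partition the unit ball of $\mathcal H$ into $L+3$ cells. Two of them are $A_+=\{\mathbf e\}$ and $A_-=\{-\mathbf e\}$. Any other point $x$ belongs to $A_i$ for the least $i\in\{1,\dots,L\}$ with
$$\frac1L\sum_jg(z_i,z_j)s_j(x)\ge\tau. \tag{4}$$
If there is no such $i$, it belongs to $A_0$. Two cells $A,A'$, both different from $A_0$, are *linked* if $\langle1_A,g1_{A'}\rangle\ge\beta_0$.

**Probes.** A probe is a function $\varphi(x)=1_A(x)\,g(x_u,x)\,\langle x_b,x\rangle$, where $A$ is a cell, $u,b\in V$, and any of the three factors may be replaced by $1$. For two probes, set
$$\Delta(\varphi,\varphi')=\langle\varphi,(g-G)\varphi'\rangle.$$

| Algorithm: MVT-GB |
|---|
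| **Input:** source and target examples; $\gamma,K,\epsilon$. |
| 1. Build the sample graph and set $D=0$. |
| 2. Compute $g$ and $G$. Draw anchors independently and uniformly from $V$, repeating until they are accurate. Form the cells and probes. |
| 3. If two probes have $\lvert\Delta(\varphi,\varphi')\rvert>\eta$, let $W=\frac12(\varphi\otimes\varphi'+\varphi'\otimes\varphi)$, subtract $\frac\eta2\,\mathrm{sign}(\Delta(\varphi,\varphi'))\,W$ from $D$, and return to step 2. |
| 4. Set $f=1$ on $A_+$ and on the cells reachable from it through links. Set $f=-1$ elsewhere. |
| **Output:** the restrictions $f_p$ of $f$ to the views. |

**Table 1: Multi-View Transfer by Graph Boosting.**

### 3.4 Theoretical Analysis

#### 3.4.1 Convergence

**THEOREM 3.1.** *The algorithm makes at most $\eta^{-2}$ updates.*

PROOF. Since $g$ and $G$ are symmetric, the derivative of $J$ in the direction $W$ is $\Delta=\Delta(\varphi,\varphi')$. Also $|W|\le1$, $\rho\le 1$, and $\ell'$ is 1-Lipschitz. So $J(D-sW)\le J(D)-s\Delta+s^2$, and each update decreases $J$ by at least $\eta^2/4$. Finally, $J\ge0$ and $J(0)=3\rho/2\le1/8$. □

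#### 3.4.2 Time Complexity

**THEOREM 3.2.** *Training takes an expected $\mathrm{poly}(N,L,1/\eta)$ arithmetic operations and inner products. Evaluating $f$ at a new point also takes $\mathrm{poly}(N,L,1/\eta)$.*

PROOF. Each empirical quantity in (3) is an average of terms in $[0,1]$, indexed by at most three anchors. Terms with distinct indices have the required mean, so the bias is at most $3/L\le\tau^3/4$. Changing one anchor changes the average by at most $3/L$. By McDiarmid's inequality [19], a deviation above $\tau^3/4$ has probability at most $2\exp(-\tau^6L/72)$. A union bound over at most $2N^2$ quantities shows that each draw is accurate with probability at least $1/2$.

Accuracy is checked by matrix multiplication. There are at most $(L+4)(N+1)^2$ probes, so step 3 can be done by enumeration.

For a new point $x$, replay the updates while maintaining $D(x,x_u)$ for all $u\in V$. These values, the stored training quantities and the inner products $\langle x_b,x\rangle$ determine the cell of $x$ and every probe at $x$. □

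The numbers remain short if $W$ is rounded toward zero to a multiple of $\eta/8$. The decrease in $J$ is then at least $\eta^2/8$, so Theorem 3.1 still holds.

#### 3.4.3 Separation of the Labels

From now on, $g$, $G$ and the cells are those at termination.

**LEMMA 3.3.** *(a) $\langle1_{A_0},g1\rangle\le2\sqrt\tau$.*

*(b) If $A$ and $A'$ are linked, then $\langle 1,1_A\rangle\ge\beta$. Moreover, on the vertices of $V$, we have $g^4\ge\beta$ on $A\times A$ and $g^9\ge\beta^3$ on $A'\times A$.*

PROOF. (a) Let $a\in A_0$. Then (4) fails for every $i$. Multiply its left side by $g(a,z_i)\in[0,1]$ and average over $i$. This gives $\frac1L\sum_jc(a,z_j)s_j(a)\le\tau$. Since $c(a,z_j)s_j(a)\ge c(a,z_j)-2\tau$, accuracy yields $(g^21)(a)\le4\tau$. Therefore
$$\langle1,g1_{A_0}\rangle^2\le\langle g1_{A_0},g1_{A_0}\rangle\le\langle g1_{A_0},g1\rangle=\langle1_{A_0},g^21\rangle\le4\tau.$$

(b) The link gives $\langle1,1_A\rangle\ge\beta_0\ge\beta$.

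Suppose $A=A_i$ with $1\le i\le L$, and let $a,b\in A$. Averaging (4) for $a$ and for $b$ shows that $s_j(a)=s_j(b)=1$ for at least a $\tau$ fraction of the indices $j$. By (3), $g^4(a,b)\ge\tau^3/2\ge\beta$.

Suppose instead that $A=A_\pm$. All its vertices are the same point, so $g1$ has a constant value $d$ on $A$, and $g^2\ge d^2$ on $A\times A$. With $\mu=\langle1,1_A\rangle$, the link gives $\mu d\ge\beta_0$. Hence $g^4\ge\mu d^4\ge\beta_0^4$ on $A\times A$.

The same bounds hold for $A'$. Thus $g^9=g^4\,g\,g^4\ge\beta^2\langle1_{A'},g1_A\rangle\ge\beta^3$ on $A'\times A$. □

The next lemma shows that two steps of the signed operator $gP$ almost preserve positivity.

**LEMMA 3.4.** *Let each of $\chi,\chi'$ be a cell indicator or the constant $1$. Suppose that $F=\chi'g\theta$ and that $F\ge-\kappa$ for a constant $\kappa\ge0$. Then*
$$g\chi PgPF\ \ge\ g\chi(\alpha^2gF-\kappa)-2\eta\|\theta\|_1.$$

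PROOF. Every entry of the kernel of $g\chi(g-G)\chi'g$ is a value of $\Delta$ on two probes. It is therefore at most $\eta$ in absolute value. The same bound holds for $g\chi P(g-G)P\chi'g$, because $h$ is a convex combination of the functions $\pm\langle x_b,\cdot\rangle$.

By (2), $h(a)h(a')F(a')\ge\alpha^2F(a')-\kappa$. Thus $PGPF\ge\alpha^2GF-\kappa$. Combining these facts,
$$\begin{aligned}
g\chi PgPF&\ge g\chi PGPF-\eta\|\theta\|_1\\
&\ge g\chi(\alpha^2GF-\kappa)-\eta\|\theta\|_1\\
&\ge g\chi(\alpha^2gF-\kappa)-2\eta\|\theta\|_1.\qquad\square
\end{aligned}$$

Iterating this lemma along a long path would lose a factor exponential in its length. We avoid the loss by restoring the signal at each cell. Put
$$\Theta=\frac4{\alpha^{14}\beta^6},\qquad \xi=2\eta\Theta.$$
A *certificate* for a cell $A$ is a function $F=1_Ag\theta$ on $V$ such that
$$F\ge0,\qquad\langle1,F\rangle=1,\qquad\|\theta\|_1\le\Theta,\qquad gPF\ge-\xi.$$
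A certificate does not say that the points of $A$ are positive. It says that they look positive when averaged against any row of the model.

**LEMMA 3.5.** *If $A$ has a certificate and is linked to $A'$, then $A'$ has a certificate.*

PROOF. Let $F_0$ be the certificate, and define $F_{i+1}=gPF_i$. Then $\|F_i\|_1\le1$ for all $i$. In particular, each $F_i$ with $i\ge1$ has the form $g\theta$ with $\|\theta\|_1\le1$.

*Step 1: all iterates are nearly nonnegative.* If $F_i\ge-t$ with $t\ge0$, then Lemma 3.4 with $\chi=1$ gives
$$F_{i+2}\ge\alpha^2g^2F_i-t-\xi\ge-2t-\xi.$$
Both $F_0$ and $F_1$ are at least $-\xi$. By induction, $F_{2j}$ and $F_{2j+1}$ are at least $-(2^{j+1}-1)\xi$. Set
$$\kappa=2^7\xi=\alpha^{14}\beta^6/32.$$
For $i\le12$ we obtain $F_i\ge-\kappa$ and $F_{i+2}\ge\alpha^2g^2F_i-\kappa$. Since $0\le g\le1$, iteration gives
$$F_{i+2j}\ge\alpha^{2j}g^{2j}F_i-j\kappa\qquad(i+2j\le13). \tag{5}$$

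*Step 2: the even iterates reach $A'$.* By (5) and Lemma 3.3(b), on $A$ we have $F_4\ge\alpha^4\beta-2\kappa\ge\alpha^4\beta/2$. Apply $g^9$ to the nonnegative function $F_4+\kappa$ and use Lemma 3.3(b) again. On $A'$ this gives
$$g^9F_4\ge\beta^3\langle1_A,F_4\rangle-\kappa\ge\alpha^4\beta^5/2-\kappa. \tag{6}$$
Hence, by (5) and (6), on $A'$,
$$\alpha^2gF_{12}-\kappa\ge\alpha^{10}g^9F_4-5\kappa\ge\alpha^{14}\beta^5/2-6\kappa\ge0. \tag{7}$$

*Step 3: the odd iterates reach $A'$.* Since $|h|\le1$ and $F_3\ge-\kappa$, we have $F_4\le g|F_3|\le gF_3+2\kappa$. So on $A'$,
$$F_{13}\ge\alpha^{10}g^{10}F_3-5\kappa\ge\alpha^{10}g^9F_4-7\kappa\ge\alpha^{14}\beta^5/2-8\kappa\ge\alpha^{14}\beta^5/4. \tag{8}$$

*Step 4: normalization.* Let $\tilde F=1_{A'}F_{13}=1_{A'}g(PF_{12})$. By (8), $\tilde F\ge0$ and $\langle1,\tilde F\rangle\ge\alpha^{14}\beta^6/4=1/\Theta$. Apply Lemma 3.4 to $F_{12}=g(PF_{11})$ with $\chi=1_{A'}$. By (7),
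$$gP\tilde F=g1_{A'}PgPF_{12}\ge g1_{A'}(\alpha^2gF_{12}-\kappa)-2\eta\ge-2\eta.$$
Since $\|PF_{12}\|_1\le1$, the function $\tilde F/\langle1,\tilde F\rangle$ is a certificate for $A'$. □

**THEOREM 3.6.** *No chain of links joins $A_+$ to $A_-$. Consequently, $f(\mathbf e)=1$ and $f(-\mathbf e)=-1$.*

PROOF. Suppose there is such a chain. Then $\langle1_{A_+},g1\rangle\ge\beta\ge1/\Theta$. Since $h>0$ on $A_+$, the function $1_{A_+}g1/\langle1_{A_+},g1\rangle$ is a certificate for $A_+$. By Lemma 3.5, $A_-$ has a certificate $F$.

For $a\in A_-$ we have $h(a)\le-\alpha$ and $(g1)(a)\ge g^4(a,a)\ge\beta$. Therefore
$$-\xi\le\langle1,gPF\rangle=\langle g1,PF\rangle\le-\alpha\beta.$$
This is impossible, because $\xi=2^{-12}\alpha^{14}\beta^6<\alpha\beta$. □

#### 3.4.4 Generalization Bound

**THEOREM 3.7.** *Assume only (1). For every $K\ge1$ and $\epsilon,\delta\in(0,1)$, there is $n=\mathrm{poly}(M,K,1/\gamma,1/\epsilon,\log(1/\delta))$ such that MVT-GB runs in expected time polynomial in the same quantities and, with probability at least $1-\delta$, returns $f$ with*
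$$R_S(f)+C_K(f)\le\epsilon.$$

PROOF. Let $Z=\{(x,x'):D(x,x')>1\}$. Call a pair *cut* if $f$ differs on its two points.

*Bounds on the sample.* On $Z$ we have $g=1$. The constant probes give $\langle1,g1\rangle\le\rho+\eta\le2\rho$. So at most $2\rho N^2$ ordered pairs of vertices lie in $Z$.

Two cells with different values of $f$ are not linked. Sum over all ordered pairs of such cells, using cell indicators as probes and Lemma 3.3(a) for the pairs involving $A_0$. This gives
$$\rho\,\mathbb E_a\big[r(a)1\{f(a)\ne f(a')\}\big]\le(L+3)^2(\beta_0+\eta)+4\sqrt\tau\le\rho^2.$$
Edges outside $Z$ have $r=1$. Hence at most $2\rho n$ edges are cut and lie outside $Z$.

Suppose that $d_y$ source edges with label $y$ lie in $Z$. Their label endpoints are all the same point, so they yield $d_y^2$ ordered pairs in $Z$. Thus $d_++d_-\le2\sqrt{2\rho}\,N\le12\sqrt\rho\,n$. By Theorem 3.6, a source edge is cut exactly when its view is misclassified.

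Each of the following three averages is therefore at most $\epsilon_0/2$:

1. the fraction of source edges that are misclassified, which is at most $14\sqrt\rho$;
2. the fraction of target edges that are cut and lie outside $Z$, which is at most $2\rho$;
3. the fraction of ordered pairs of distinct target edges for which the first point of one and the second point of the other form a pair in $Z$, which is at most $64\rho$.

*From the sample to the distributions.* An update is specified by $L$ anchors, three choices for each of two probes, and a sign. The final classifier needs $L$ more anchors and $L+3$ bits. So $(f,Z)$ is described by a string of $k=O(L\eta^{-2})$ symbols from an alphabet of size $N+L+4$, together with the examples that the string names.

Fix a string and condition on the at most $k$ examples it names. Then $(f,Z)$ is fixed and the other examples remain independent. Omitting the named examples changes each average by $O(k/n)$. The first two averages are sample means, and the third is a U-statistic of order two. On $n'$ examples, each deviates from its mean by more than $t$ with probability at most $2\exp(-2\lfloor n'/2\rfloor t^2)$ [14].

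Take a union bound over all strings. With probability at least $1-\delta$, all three averages are within
$$O\Big(\sqrt{\big(k\ln(N+L+4)+\ln(2/\delta)\big)/n}\Big)$$
of their population values. Now $k$ is polynomial in $M,K,1/\gamma,1/\epsilon$ and $\log n$. A polynomial $n$ therefore makes all three population values at most $\epsilon_0$.

*Conclusion.* The first value gives $R_S(f)\le M\epsilon_0$. The second gives $\sum_{p<q}T^{pq}(\text{cut}\setminus Z)\le M^2\epsilon_0$. Each endpoint of a target edge has law $\frac1M\sum_pT^p$, so the third gives $\sum_{p<q}(T^p\otimes T^q)(Z)\le M^2\epsilon_0$.

Bound $\bar T^{pq}$ by $T^{pq}$ outside $Z$, and by $K(T^p\otimes T^q)$ on $Z$. Then
$$R_S(f)+C_K(f)\le(M+M^2+KM^2)\epsilon_0\le\epsilon.$$
The running time follows from Theorem 3.2. □

Theorem 3.7 solves the zero-one form of the objective that motivates [24], namely source loss plus inconsistency between views. It does not conflict with the NP-hardness result, which concerns linear output classifiers.

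#### 3.4.5 Target Error Bound

**THEOREM 3.8.** *Suppose that (1) holds for two views and that $(S,T)$ is $(K,\lambda,\omega)$-expanding. Run MVT-GB with accuracy $\epsilon'=\epsilon\lambda\omega/3$. With probability at least $1-\delta$, it returns $f$ with $R_T(f)\le\epsilon$. Its sample size and expected running time are $\mathrm{poly}(K,1/\gamma,1/\lambda,1/\omega,1/\epsilon,\log(1/\delta))$.*

PROOF. Let $E_p=\{x:f_p(x)\ne\mathrm{sign}\langle w^{(p)},x\rangle\}$. Under $T$, the classifiers disagree exactly when one view lies in its error set and the other does not. By Theorem 3.7 and expansion, for every $j$,
$$\min\{U_j^1(E_1)+U_j^2(E_2),\ U_j^1(E_1^c)+U_j^2(E_2^c)\}\le\epsilon'/\lambda=\epsilon\omega/3.$$
For the view $p$ in the overlap condition, $U_j^p(E_p^c)\ge\omega-S^p(E_p)\ge2\omega/3$. So the first term attains the minimum. Each subpopulation has mass at least $\omega$, so there are at most $1/\omega$ of them. Summing over $j$ proves the claim. □

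Theorem 3.3 of [24] becomes vacuous as soon as part of the target lies outside the source support. Theorem 3.8 allows all but an inverse-polynomial fraction of the target to lie there. No single-view method can match this. For example, half of the target could sit at one point orthogonal to all other data, and that point could carry either label.

The hypothesis includes the following cases, given overlap $\omega$ in each class.

- *Expansion in the sense of [2].* Suppose $T^{12}\le K(T^1\otimes T^2)$. Suppose also that, within each class, the mass of "exactly one view lies in its set" is at least $\lambda$ times the smaller of the masses of "both" and "neither". Then our condition holds with $\lambda/3$.
- *Weak dependence.* Suppose each class-conditional law is at least $\lambda$ times the product of its marginals, and is otherwise arbitrary. Then our condition holds with $K=1/\omega$ and expansion $\lambda/2$, because $s(1-t)+t(1-s)\ge\frac12\min\{s+t,2-s-t\}$ on $[0,1]^2$.

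If linear classifiers are wanted, one can take $\epsilon=\delta/n'$ and label $n'$ fresh target examples with $f_1$. All of these labels are correct with probability at least $1-2\delta$, so an ordinary support vector machine can be trained on them.

## 4. A LOWER BOUND

We now show that margin, expansion and overlap do not suffice for statistical query algorithms [16] when $K$ is large. Such an algorithm chooses functions $\Phi(x^{(1)},x^{(2)})\in[-1,1]$ and receives their target expectations up to a tolerance $\zeta$. We also give it the entire labeled source distribution. The counting argument is the standard correlation method [9].

**THEOREM 4.1.** *For every $d\ge2$, there are a source $S$ and a family of two-view targets in dimension $d+2$ with the following properties. Each target satisfies (1) and $T^{12}\le K(T^1\otimes T^2)$, and is $(K,\lambda,1/6)$-expanding, where*
$$\gamma=\Omega(d^{-3/2}),\qquad\lambda=\Omega(d^{-4}),\qquad K=O(d\,2^d).$$
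*Any algorithm that makes $Q$ queries of tolerance $\zeta$ and achieves $R_T<1/(60d)$ with probability at least $1/2$ on every target has*
$$Q/\zeta^2\ge\tfrac14(4/3)^d=K^{\Omega(1)}.$$

PROOF. *Construction.* Put $m=4d+1$, and let $I$ be the set of integers in $[m/3,2m/3]$. Define
$$\psi(u)=\frac1{|I|}\sum_{j\in I}e^{2\pi iju/m}.$$
This function is real, sums to zero over a period, and has $\psi(0)=1$. The integer $2d\in I$ is coprime to $m$. Hence $1-\psi(u)\ge(1-\cos(2\pi/m))/m\ge8/m^3$ for integers $0<|u|<m$.

A view is a pair $(a,t)$ with $a\in\{0,1\}^d$ and $t\in\{-2d,\dots,2d+1\}$. For a secret $s\in\{0,1\}^d$, put $u=t+\langle s,a\rangle$ and let the label be $\mathrm{sign}(u-\frac12)$. The features $(a,t,1)/(4d)$ have norm at most one and margin at least $1/(16d^{3/2})$.

Let $\nu$ be uniform on $\{0,1\}^d\times\{-2d,\dots,2d\}$. The target $T_s$ is the equal mixture of three kinds of pairs:

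1. $((a,t),(a,t))$, with $(a,t)\sim\nu$;
2. $((a,t),(a,t+1))$, where $(a,t)$ has density $1-\psi(u)$ relative to $\nu$;
3. $((a,2dy),(\tilde a,2dy))$, with $a,\tilde a,y$ independent and uniform.

The two views always have the same label, because the second kind gives no mass to $u=0$. The source consists of pairs of the third kind, whose label is $y$ for every $s$. Each class has overlap at least $1/6$. Every point in the support of the first view has mass at least $2^{-d}/(3m)$, so $K=3m2^d$ suffices.

*Expansion.* Fix a class and sets $E_1,E_2$. Let $\Lambda$ be the mass of pairs with exactly one view in its set. For each $a$, the points $(a,t)$ of this class, in both views, form a *line*. Each line is connected by pairs of the first two kinds, each of mass at least $2^{-d}m^{-4}$.

Let $b_1,b_0,b_*$ be the fractions of lines that lie inside the sets, lie outside them, or are split. Then $b_*\le m^4\Lambda$. Pairs of the third kind give $b_0b_1\le3\Lambda$. If $b_*\le1/2$, then $\max\{b_0,b_1\}\ge1/4$, and so $\min\{b_0,b_1\}\le12\Lambda$. If $b_*>1/2$, then $1\le2m^4\Lambda$. In both cases,
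$$\min\{b_0,b_1\}+b_*\le2m^4\Lambda.$$
A line has mass at most $2^{-d}$ in each view. Thus expansion holds with $\lambda=1/(4m^4)$.

*Queries.* Write $\psi_s(a,t)=\psi(t+\langle s,a\rangle)$. Averaging first over $t$ and then over $a$ gives
$$|\mathbb E_\nu\psi_s\psi_{s'}|\le\frac1{|I|^2}\sum_{j\in I}|\cos(\pi j/m)|^{\mathrm{dist}(s,s')}\le2^{-\mathrm{dist}(s,s')},$$
where dist is Hamming distance. The Gram matrix of the $\psi_s$ therefore has norm at most $(3/2)^d$.

Answer every query according to the distribution obtained by replacing $\psi$ with $0$. The error of this answer for $T_s$ is $\frac13\mathbb E_\nu[\psi_s(a,t)\,\Phi((a,t),(a,t+1))]$. The squares of these errors sum to at most $(3/2)^d$. So each answer is valid for all but $(3/2)^d/\zeta^2$ secrets. For the other secrets, the oracle returns the true expectation.

Two distinct secrets have different values of $\langle s,a\rangle$ for at least half of all $a$. Their labels therefore differ on $\nu$-mass at least $1/(2m)$. Since $T_s^1\ge\nu/3$, a fixed output has $R_T<1/(60d)\le1/(12m)$ for at most one secret.

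For each fixed choice of its random bits, the algorithm thus succeeds on at most $1+Q(3/2)^d/\zeta^2$ secrets. This number must be at least $2^{d-1}$, which gives the bound. □

Theorem 4.1 concerns statistical queries only. It does not cover methods that inspect individual examples, as MVT-GB does when it chooses anchors and probes.

## 5. CONCLUSIONS

For large margin data, consistency between views can replace coverage by the source domain, and it can do so in polynomial time. The method fits a bounded model to the graph of view pairs, and linear tests force this model to keep the two labels apart. Under expansion, a small overlap with the source then determines the entire target. For statistical query algorithms, a polynomial dependence on the density bound $K$ is unavoidable.

The degree of our polynomial is very large and has not been optimized, and we make no claim of practical efficiency. It remains open whether the margin can be removed in finite dimension, and whether a constant rate of disagreement between the best classifiers of the views can be tolerated.
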